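\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\qEst}{\textup{\textsf{qEst}}}
\newcommand{\Game}{\textup{\textsf{SolveGame}}}
\newcommand{\Mdp}{\textup{\textsf{SolveMdp}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\IS}{IS}

\title{\bfseries Quantum Reinforcement Learning\\ with a Generative Model at Every Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

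\begin{abstract}
Wang, Sundaram, Kothari, Kapoor, and Roetteler showed that a discounted Markov decision process with $S$ states, $A$ actions, and effective horizon $\Gamma$ can be solved to accuracy $\eps$ with $\tO(SA(\Gamma^{1.5}/\eps+\Gamma^2))$ queries to a quantum generative model. The second term dominates as soon as $\eps>\Gamma^{-1/2}$. We remove it. For every $\eps\in(0,\Gamma]$, our algorithm approximates an optimal policy, the optimal value function, and the optimal $Q$-function with $\tO(SA\Gamma\sqrt H/\eps)$ queries, where $H\in[1,\Gamma]$ is any known bound on the span of the optimal value function. The choice $H=\Gamma$ is always valid and gives $\tO(SA\Gamma^{1.5}/\eps)$. We also obtain a quadratic speedup in the span and the accuracy for average-reward problems, again at every accuracy. A lower bound shows that, for finding a policy, the joint dependence on $S$, $\Gamma$, $H$, and $\eps$ is optimal up to logarithms. A gap of $\sqrt A$ remains.
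\end{abstract}

\section{Introduction}

A Markov decision process (MDP) describes an agent that collects rewards while its actions move it randomly among states. When the environment is simulated by a program, a quantum computer can run that program in superposition. Wang et al.~\cite{WSK} showed that this reduces the number of runs needed to find a good policy.

Their speedup is quadratic in the horizon and the accuracy only when the requested error is very small. Values range over $[0,\Gamma]$, but the error must be $O(\Gamma^{-1/2})$. Their first open problem asks for optimal algorithms without a restriction on the error. In this paper we remove the restriction, and obtain the optimal dependence on every parameter other than the number of actions.

\subsection{Problem Setup}

An MDP has a set $\mathcal S$ of $S$ states, a set of $A$ actions, known rewards $r[s,a]\in[0,1]$, unknown transition probabilities $p(s'|s,a)$, and a discount factor $\gamma\in[0,1)$. Put $\Gamma=(1-\gamma)^{-1}$. The value $v^\pi[s]$ of a policy $\pi$ is its expected discounted reward from $s$, and $q^\pi[s,a]$ is the same quantity when the first action is $a$. Their maxima over policies are $v^*$ and $q^*$. A policy is \emph{$\eps$-optimal} if $v^\pi\ge v^*-\eps$ at every state. We seek such a policy, deterministic and stationary, together with $\eps$-accurate estimates of $v^*$ and $q^*$.

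The \emph{span} of a vector is $\spn(v)=\max_s v[s]-\min_s v[s]$. We are given $H\in[1,\Gamma]$ with $\spn(v^*)\le H$. Taking $H=\Gamma$ assumes nothing about the MDP.

In the average-reward problem, the \emph{gain} of a stationary policy is $\lim_{\gamma\to1}(1-\gamma)v^\pi$. There we assume that
\begin{equation}\label{eq:avg}
\rho^*+h^*[s]=\max_a\Big\{r[s,a]+\sum_{s'}p(s'|s,a)h^*[s']\Big\}\qquad\text{for all } s
\end{equation}
holds for a scalar $\rho^*$, which is then the optimal gain, and a vector $h^*$ with $\spn(h^*)\le H$, where $H\ge1$ is given. Equation~\eqref{eq:avg} has a solution in every weakly communicating MDP~\cite{Put}. We write $\bar\eps\in(0,1]$ for the allowed loss in gain.

The cost of an algorithm is its number of calls to the quantum generative model of~\cite{WSK}, recalled in Section~\ref{sec:qprelim}. We do not optimize running time.

\subsection{Main Results}

\begin{table}[t]
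\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lcccc}
\toprule
 & Classical & Earlier quantum & This paper & Quantum lower bound\\
\midrule
Discounted & $\frac{SA\Gamma^3}{\eps^2}$ \cite{LWC} & $\frac{SA\Gamma^{1.5}}{\eps}+SA\Gamma^2$ \cite{WSK} & $\frac{SA\Gamma\sqrt H}{\eps}\le\frac{SA\Gamma^{1.5}}{\eps}$ & $\frac{S\sqrt A\,\Gamma\sqrt H}{\eps}$\\
 & & $\frac{S\sqrt A\,\Gamma^{2.5}}{\eps}$ \cite{Dor} & & \\
Average reward & $\frac{SAH}{\bar\eps^2}$ \cite{ZC} & $\frac{S\sqrt A\,H}{\bar\eps}$ \cite{ADL} & $\frac{SA\sqrt H}{\bar\eps}$ & $\frac{S\sqrt{AH}}{\bar\eps}$\\
\bottomrule
\end{tabular}
\caption{Queries needed to find a near-optimal policy, up to logarithms. The last two columns are Theorems~\ref{thm:main} and~\ref{thm:lower}. The bound of~\cite{ADL} also assumes that a fixed power of the Bellman operator contracts the span by a constant factor.}
\label{tab:results}
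\end{table}

Our main result, Theorem~\ref{thm:main}, is that $\tO(SA\Gamma\sqrt H/\eps)$ queries suffice to compute an $\eps$-optimal policy and $\eps$-accurate estimates of $v^*$ and $q^*$, for every $\eps\in(0,\Gamma]$. Table~\ref{tab:results} compares it with earlier bounds.

With $H=\Gamma$, this deletes the term $SA\Gamma^2$ from~\cite[Theorem~5]{WSK} and extends the rate $SA\Gamma^{1.5}/\eps$ from $\eps\le\Gamma^{-1/2}$ to the whole range. For bounded $A$ and $\eps\ge\sqrt\Gamma$, neither earlier quantum bound improves on the classical one. For example, when $\eps$ is a small constant times $\Gamma$, the best bound was the classical $\tO(S\Gamma)$, and ours is $\tO(S\sqrt\Gamma)$. A smaller span saves a further factor $\sqrt{\Gamma/H}$ and yields the average-reward result, with no contraction or mixing assumption.

By Theorem~\ref{thm:lower}, our bounds for finding a policy are tight up to logarithms when $A$ is bounded. Hence they are also optimal as functions of the number $SA$ of state--action pairs. We obtain no speedup in $A$, and the bound of~\cite{Dor} remains smaller than ours when $A\gg\Gamma^3/H$.

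\subsection{Technical Overview}

The term $SA\Gamma^2$ in~\cite{WSK} comes from about $\Gamma$ sweeps of value iteration. Cheaper sweeps cannot give our result, since at coarse accuracy we have only $\sqrt\Gamma$ queries per state--action pair in total. We use a primal--dual method instead.

\paragraph{A game with a quadratic allowance.}
We view the linear program of the MDP as a game between a rescaled value vector $x$ and a distribution $\mu$ on the $n=SA$ constraints. Good value vectors change little along the transitions that matter. We can therefore accept a duality gap of $\tau\approx\eps^2/(H\Gamma^2)$ plus the mean squared one-step change of the vector we compete against. The algorithm \Game\ achieves this with $\tO(n/\sqrt\tau)$ queries. It measures $x$ in the norm of a graph Laplacian weighted by the past plays of $\mu$, and learns this Laplacian as it runs.

\paragraph{Predicting gradients on every time scale.}
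\Game\ takes far more steps than it makes queries. It expands the cumulative gradient in hat functions on dyadic time scales. Each coefficient depends only on differences of earlier block averages of the iterates. For a block that occupies a fraction $h$ of the run, relative error about $\sqrt\tau/h$ is enough. The cost of quantum mean estimation is then proportional to $h$, so every scale costs the same in total.

\paragraph{Damping on every time scale.}
A hat function returns to zero, so each estimation error is later withdrawn. Its net effect is a product of two movements of the iterates, one before the estimate and one after. We pull the iterate at time $t$ towards each earlier iterate $u$ with strength about $(t-u)^{-2}$. This penalizes movement on all scales at once and absorbs all the errors, with only polylogarithmic loss.

\paragraph{From the game to a policy.}
One game gives an upper bound on $v^*$ and a randomized policy, both good on average over a chosen set of states. A second game bounds the value of that policy from below. Comparing the two settles half of the set, and $O(\log S)$ phases settle all states.

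\subsection{Related Work}

The closest work is~\cite{WSK}. Besides the bound above, it gives an $\tO(S\sqrt A\,\Gamma^3/\eps)$ algorithm for $v^*$ and a policy, and a lower bound $\Omega(S\sqrt A\,\Gamma^{1.5}/\eps)$.\footnote{That paper also states a lower bound $\Omega(SA\Gamma^{1.5}/\eps)$ for $q^*$. We do not use it, because it cannot hold for all $A$. One obtains $q^*$ from $v^*$ with $\tO(SA\Gamma/\eps)$ further queries, for a total of $\tO((S\sqrt A\,\Gamma^3+SA\Gamma)/\eps)$, which is smaller when $A=\Gamma^4$.} Doriguello~\cite{Dor} lowered the exponent $3$ to $2.5$. Finite horizons are treated in~\cite{ADL,LHA,Dor} and average reward in~\cite{ADL}. All of these algorithms are forms of value iteration.

Classically, the rate $SA\Gamma^3/\eps^2$ was established in~\cite{AMK,SWW} and extended to all accuracies by Li et al.~\cite{LWC}. Zurek and Chen~\cite{ZC} obtained the optimal dependence on the span, using the reduction from average to discounted reward of~\cite{WWY}. Our Lemma~\ref{lem:barrier} is a pointwise form of the total-variance arguments of~\cite{AMK,ZC}, and we use a variant of the same reduction.

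Several ingredients of \Game\ have precedents. Stochastic primal--dual methods for MDPs appear in~\cite{JS}, and quadratic forms weighted by dual iterates in~\cite{CKM,She}. Predicted gradients are used in~\cite{RS}, attraction to an earlier point for variance reduction in~\cite{CJST,AM}, and entropy mixed with a logarithmic barrier in~\cite{BCL}. Lemma~\ref{lem:sparse} is a quantum version of online row sampling~\cite{CMP}, in the spirit of~\cite{AdW}. Its proof handles adaptivity through a changing normalization, an idea of Goranci et al.~\cite{GKP}. Our main technical contribution is the combination of prediction and damping over all time scales.

\section{Preliminaries}

\subsection{Notation}

Inequalities, quotients, and square roots of vectors are entrywise, and a scalar stands for a constant vector. We write $e_i$ for a standard basis vector and $\|x\|_L^2=x^\top Lx$. The notation $\tO$ hides polylogarithmic factors in all parameters, including the inverse failure probability. Arithmetic on known numbers is exact.

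Let $\phi(t)=t-1-\ln t$. For positive $\mu,c\in\R^n$, put $\IS(\mu\|c)=\frac1n\sum_i\phi(\mu[i]/c[i])$. From $\phi(t)\ge(t-1)^2/(2\max\{1,t\})$ we get $|t-1|\le\sqrt{2\phi(t)}+2\phi(t)$, and so
\begin{equation}\label{eq:is}
\tfrac1n\|\mu/c-1\|_1\le\sqrt{2\IS(\mu\|c)}+2\IS(\mu\|c).
\end{equation}
The relative entropy $\KL(\mu\|\mu')$ of two distributions is jointly convex. It is at least $\frac12\|\mu-\mu'\|_1^2$ and at least $\|\sqrt\mu-\sqrt{\mu'}\|_2^2$.

\subsection{MDP Preliminaries}

The \emph{lazy successor} $s'$ of $(s,a)$ is drawn from $p(\cdot|s,a)$ with probability $\gamma$, and equals $s$ otherwise. For $v\in\R^S$, let $\partial v=v[s']-v[s]$. For a parameter $0<\beta\le1/(100\Gamma)$, define
\[
g(v)[s,a]=r[s,a]-v[s]/\Gamma+\E\,\partial v,\qquad
\En(v)[s,a]=\E(\partial v)^2,\qquad g^\pm=g\pm\beta\En .
\]
Thus $g(v)[s,a]=r[s,a]+\gamma(Pv)[s,a]-v[s]$ is the Bellman residual, where $P$ is the transition matrix. Adding a constant $c$ to $v$ subtracts $c/\Gamma$ from $g$ and $g^\pm$. A subscript $\pi$ means that $a$ is averaged according to a stationary, possibly randomized, policy $\pi$. We have $g_\pi(v^\pi)=0$ and $g(v^*)\le0$. By monotonicity of the Bellman operators, $g(v)\le0$ implies $v\ge v^*$, and $g_\pi(v)\ge0$ implies $v\le v^\pi$.

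\begin{lem}[Comparison]\label{lem:compare}
Let $v,v'$ have span at most $3\Gamma$, and let $v-v'$ attain its maximum $c$ at $s$. Then $g^+(v)[s,a]\le g^+(v')[s,a]-c/\Gamma$ for all $a$.
\end{lem}
\begin{proof}
From $s$ we have $\partial v\le\partial v'$, and $t\mapsto t+\beta t^2$ is increasing on $[-3\Gamma,3\Gamma]$.
\end{proof}

\begin{lem}[Barriers]\label{lem:barrier}
Suppose $\spn(v^*)\le H\le\Gamma$. For every stationary policy $\pi$ there is $\Phi^\pi\in\R^S$ such that $\spn(v^\pi\pm\Phi^\pi)\le3\Gamma$ and
\[
0\le\Phi^\pi\le12\beta H\Gamma+\tfrac1{10}(v^*-v^\pi),\qquad
g^+_\pi(v^\pi+\Phi^\pi)\le0\le g^-_\pi(v^\pi-\Phi^\pi).
\]
If $\pi$ is optimal, then $g^+(v^*+\Phi^\pi)\le0$ at every state--action pair.
\end{lem}
\begin{proof}
Let $u=v^*-\min_sv^*[s]\in[0,H]^S$ and $d=v^*-v^\pi\in[0,\Gamma]^S$. Put
\[
\Phi_1=2H\Gamma+2Hu-u^2,\qquad\Phi_2=2\Gamma d-d^2,\qquad\Phi^\pi=4\beta(\Phi_1+\Phi_2).
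\]
The size bound follows from $\Phi_1\le3H\Gamma$ and $8\beta\Gamma\le0.08$. Since $g(v^*)\le0$, we have $\E\,\partial u\le1$ under every action, and $\E_\pi\partial d\le d[s]/\Gamma$. Hence
\begin{align*}
\E\,\partial\Phi_1&=2(H-u[s])\,\E\,\partial u-\En(v^*)\le\Phi_1[s]/\Gamma-\En(v^*),\\
\E_\pi\partial\Phi_2&=2(\Gamma-d[s])\,\E_\pi\partial d-\En_\pi(d)\le\Phi_2[s]/\Gamma-\En_\pi(d).
\end{align*}
It follows that $\pm g_\pi(v^\pi\pm\Phi^\pi)\le-4\beta(\En_\pi(v^*)+\En_\pi(d))$. Between any two states, $v^\pi\pm\Phi^\pi$ changes by at most $1.08$ times the sum of the absolute changes of $v^*$ and $d$. This gives the span bound and $\En(v^\pi\pm\Phi^\pi)\le4(\En(v^*)+\En(d))$, which proves the inequalities for $g_\pi^\pm$. If $\pi$ is optimal, then $d=0$, and the argument applies to every action.
\end{proof}

\subsection{Quantum Preliminaries}\label{sec:qprelim}

The \emph{quantum generative model} is a unitary
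\[
\mathcal G:\ |s,a\rangle|0\rangle|0\rangle\ \mapsto\ |s,a\rangle\sum_{s'}\sqrt{p(s'|s,a)}\,|s'\rangle|\psi_{s,a,s'}\rangle,
\]
where the $|\psi_{s,a,s'}\rangle$ are arbitrary unit vectors. A query is a possibly controlled call to $\mathcal G$ or its inverse. One query coherently runs any experiment that draws $(s,a)$ from a known distribution, draws a successor or a lazy successor, and evaluates a known function of the result. All random variables that we estimate have this form. The last register is treated as an unused part of the outcome.

We prove query bounds on the event that all subroutines succeed. Halting an algorithm when it exceeds its bound makes the bound hold always.

\section{Analysis of Quantum Algorithms}

\subsection{Quantum Mean Estimation and Sparsification}

We use three known results.

\begin{fact}[{Multivariate mean estimation \cite[Theorem~3.4]{CHJ}}]\label{fact:mean}
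Let $X$ be a random vector in $\R^m$, let $M\ge1$, and let $\delta\in(0,1)$. With $M\operatorname{polylog}(2mM/\delta)$ queries, one can compute $\hat X$ such that $\|\hat X-\E X\|_\infty\le\sqrt{\tr\operatorname{Cov}(X)}/M$ with probability at least $1-\delta$. The covariance need not be known.
\end{fact}

If $\E\|X\|_2^2\le\sigma^2$ for a known $\sigma$, then $\qEst(X,\sigma,\Delta)$ denotes the following estimate, whose $\ell_\infty$ error is at most $\Delta$. If $\sigma\le\Delta$, return $0$ without a query. Otherwise use Fact~\ref{fact:mean} with $M=\sigma/\Delta$. The cost is $\tO(\sigma/\Delta)$ \emph{with no additive term}.

\begin{fact}[Amplitude amplification \cite{BHMT}]\label{fact:aa}
Suppose an experiment accepts with probability $p$, and $m$ is odd. With $m$ calls to the experiment or its inverse, one can accept with probability $\sin^2(m\arcsin\sqrt p)$, without changing the distribution of the outcome given acceptance. If $p\le m^{-2}$, this probability lies in $[0.4m^2p,\,m^2p]$.
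\end{fact}

\begin{fact}[{\cite[Corollary~3.3 and Lemma~5.8]{Tro}}]\label{fact:lieb}
For a fixed symmetric matrix $X$ and a random matrix $0\preceq U\preceq I$, we have $\E\tr\exp(X\pm U)\le\tr\exp(X+(e^{\pm1}-1)\E U)$.
\end{fact}

Until Section~\ref{sec:mdp}, we work with $n\ge S$ \emph{rows}. Row $i$ consists of a known state $s_i$ and a distribution of a successor $s'$, which one query samples coherently given $i$. Its \emph{step} is the random vector $\xi=e_{s'}-e_{s_i}$. Let $B$ be the $n\times S$ matrix with rows $\E_i\xi^\top$, and put
\[
D_i=\E_i\,\xi\xi^\top,\qquad L(w)=\sum_iw[i]D_i .
\]
Fix $\tau\in(0,1]$ and put $\lambda=\tau/n$.

\begin{lem}[Online sparsification]\label{lem:sparse}
Let $N\ge2$, and let $w_1\le\dots\le w_N$ be vectors in $\R^n$ with $w_1=1/(nN)$ and $\|w_N\|_1\le1$. They are revealed in turn, and each may depend on everything before it. There is a procedure that answers $w_t$ with a matrix $\hat L_t$ and a vector $\theta_t$. With probability at least $1-\delta$, it makes $\tO(n/\sqrt\tau)$ queries in total, and:
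\begin{enumerate}
\item[(a)] $\hat L_t$ is nondecreasing in $t$, and $L(w_t)+\lambda I\preceq\hat L_t\preceq60(L(w_t)+\lambda I)$;
\item[(b)] $\theta_t$ is nonincreasing in $t$, $\tr(\hat L_t^{-1}D_i)\le\theta_t[i]$, and $\sum_{t=2}^N\theta_t^\top(w_t-w_{t-1})=\tO(n)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $m$ be the least odd integer with $m^2\ge2/\tau$, and let $K\ge1$ be chosen below. Keep a matrix $\tilde L$, initially $\lambda I$, and credits $\hat w\in\R^n$, initially $0$. While some $i$ has $\hat w[i]<w_t[i]$, perform the following \emph{trial} on row $i$. Write
\[
Y=\xi^\top\tilde L^{-1}\xi\in[0,m^2n],\qquad y=\E_iY=\tr(\tilde L^{-1}D_i),\qquad u=\max\{n,1/w_t[i]\}.
\]
\begin{enumerate}
\item Estimate $y$ by Fact~\ref{fact:mean} with $M=m$. The error of the estimate $\hat y$ is at most $\sqrt{ny}\le(y+u)/2$, so $\theta=2\hat y+2u$ lies in $[y+u,\,3(y+u)]$.
\item Apply Fact~\ref{fact:aa} to the experiment that draws $\xi$ and accepts with probability $Y/(m^2\theta)$. On acceptance, add $\xi\xi^\top/(KY)$ to $\tilde L$.
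\item In either case, add $1/(K\theta)$ to $\hat w[i]$.
\end{enumerate}
When $\hat w\ge w_t$, output $\hat L_t=10\tilde L$, and let $\theta_t[i]$ be the least $\theta$ obtained so far on row $i$.

Given the past and an accurate estimate, a trial accepts with probability $\varrho y/\theta$ for some $\varrho\in[0.4,1]$. The expected increment of $\tilde L$ is then $\varrho D_i/(K\theta)$. Let $G$ be $\lambda I$ plus the sum of these expected increments. Since $1/(K\theta)\le w_t[i]$, we always have $\hat w\le2w_t$. At output times, therefore, $0.4L(w_t)+\lambda I\preceq G\preceq2L(w_t)+\lambda I$. So (a) follows from
\begin{equation}\label{eq:sandwich}
G/4\preceq\tilde L\preceq3G .
\end{equation}

Stop the process at the first inaccurate estimate, at the first failure of~\eqref{eq:sandwich}, or after $T$ trials. Put
\[
X^+=\tfrac K3G^{-1/2}(\tilde L-2G)G^{-1/2},\qquad X^-=\tfrac K3G^{-1/2}(G/2-\tilde L)G^{-1/2}.
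\]
Consider a trial before stopping, and mark new values with primes. Condition on the past and the estimate, which determine $G'$. The increment of $\tilde L$ is at most $\tilde L/K\preceq3G'/K$. Hence $U=\frac K3G'^{-1/2}(\tilde L'-\tilde L)G'^{-1/2}$ satisfies $0\preceq U\preceq I$. With the contraction $C=G'^{-1/2}G^{1/2}$, the new values of $X^+$ and $X^-$ are
\[
CX^+C^\top+U-2\E U\qquad\text{and}\qquad CX^-C^\top-U+\tfrac12\E U .
\]
By Fact~\ref{fact:lieb}, the expected new value of $\tr\exp X^\pm$ is at most $\tr\exp(CX^\pm C^\top)$. By the min--max principle, each eigenvalue of $CXC^\top$ is at most the positive part of the corresponding eigenvalue of $X$. So this expectation is at most $\tr\exp X^\pm+S$. Initially $X^\pm\preceq0$, and a failure of~\eqref{eq:sandwich} gives $X^+$ or $X^-$ an eigenvalue above $K/12$. By Markov's inequality, such a failure has probability at most $2S(T+1)e^{-K/12}$.

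Next we count trials. A trial with $y\le u$ adds at least $\min\{1/n,w_t[i]\}/(6K)$ to $\hat w[i]$, where $w_t[i]\ge\max\{\hat w[i],1/(nN)\}$. Since $\|\hat w\|_1\le2$, there are $O(Kn\log N)$ such trials. A trial with $y>u$ accepts with probability at least $1/15$. Each acceptance multiplies $\det\tilde L$ by $1+1/K$, and $\lambda I\preceq\tilde L\preceq3G\preceq15I$ before stopping. So there are $O(KS\log(15/\lambda))$ acceptances. By a Chernoff bound, there are $O(KS\log(15/\lambda)+\log(3/\delta))$ trials with $y>u$, except with probability $\delta/3$.

Let $\iota=\log(2nN/(\tau\delta))$. Take $T=\lceil C_1Kn\iota\rceil$ and $K=C_2\iota$, with $C_1$ and then $C_2$ sufficiently large constants. Give each estimate failure probability $\delta/(3T)$. Then the process is never stopped, with probability at least $1-\delta$, and it makes $\tO(Tm)=\tO(n/\sqrt\tau)$ queries.

The trace bound in (b) holds because $\tilde L$ only grows. Each trial on row $i$ covers an interval of credit of length $1/(K\theta)$, and $[w_{t-1}[i],w_t[i]]$ is covered by trials with $\theta\ge\theta_t[i]$. So the sum in (b) is at most $T/K$.
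\end{proof}

\subsection{Analysis of \Game}

Let $\X\subseteq[0,1]^S$ be a known compact convex set. Let $f(x)=b(x)+Bx$, where $b:\R^S\to\R^n$ is a known affine map with $\|b(x)\|_\infty\le2$ on $\X$. We consider the game $\min_x\max_\mu\mu^\top f(x)$. Its points are pairs $z=(x,\mu)$, with $x\in\X$ and $\mu$ a positive distribution on the rows. Its gradient field is $F+F_0$, where
\[
F(x,\mu)=(B^\top\mu,\,-Bx),\qquad F_0(x,\mu)=(\nabla_x\,\mu^\top b(x),\,-b(x)).
\]
Only the linear map $F$ is unknown. For a sufficiently large absolute constant $J_0$, set
\[
J=\lceil2\log_2(n/\tau)\rceil+J_0,\qquad N=2^J,\qquad\kappa=J^{-4},\qquad\alpha=J^{-6}.
\]
Algorithm~\ref{alg:game} produces points $z_t=(x_t,\mu_t)$ for $1\le t\le N$. We now define its parts.

\begin{algorithm}[ht]
\caption{$\Game(f,\X,\tau)$}\label{alg:game}
\begin{algorithmic}[1]
\STATE Let $\mu_0$ be the uniform distribution on the rows.
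\FOR{$t=1,\dots,N$}
\STATE Give $w_t=\frac1N\sum_{u=0}^{t-1}\mu_u$ to the procedure of Lemma~\ref{lem:sparse}, and receive $\hat L_t,\theta_t$.
\STATE Compute the estimate $\hat F_{j,k}$ for all $j\ge0$ and $k\ge1$ with $k2^j=t-1$.
\STATE Let $z_t$ solve~\eqref{eq:step}.
\ENDFOR
\STATE Output $(\bar x,\bar\mu)=\frac1N\sum_{t=1}^Nz_t$.
\end{algorithmic}
\end{algorithm}

\paragraph{The predictor.}
At \emph{level} $j$, write $\ell=2^j$ and $h=\ell/N$. \emph{Block} $k\ge1$ consists of the times $(k-1)\ell<t\le k\ell$. Let $z^{j,k}$ be the average of $z_t$ over this block, and set $z^{j,k}=0$ for $k\le0$. When the level is clear, we write $z^k=(x^k,\mu^k)$. Define
\[
d^{j,k}=\begin{cases}2z^k-z^{k-1}-z^{k-2},&k\text{ odd},\\ z^k-\frac12(z^{k-2}+z^{k-3}),&k\text{ even},\end{cases}
\qquad\varphi_{j,k}(t)=\max\{0,\,1-|t/\ell-k-1|\}.
\]
Sums over $(j,k)$ range over $0\le j<J$ and $1\le k<N/\ell$. Let $Z(t)=\frac1N\sum_{1\le u\le t}z_u$.

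\begin{lem}\label{lem:hat}
For $0\le t\le N$, we have $Z(t)=\frac1N(z^{0,t}-z^{0,t-1})+\sum_{j,k}h\,\varphi_{j,k}(t)\,d^{j,k}$.
\end{lem}
\begin{proof}
At level $j$, write $Z^k=Z(k\ell)$. Let $Z_j$ be the piecewise linear function with nodes in $\ell\mathbb Z$ and values $Z_j((k+1)\ell)=2Z^k-Z^{k-1}$. Then $Z_{j+1}((k+1)\ell)$ equals $2Z^{k-1}-Z^{k-3}$ for odd $k$, and $Z^k+\frac12(Z^{k-2}-Z^{k-4})$ for even $k$. In both cases $Z_j-Z_{j+1}$ has the value $hd^{j,k}$ at this node. Thus $Z_j-Z_{j+1}=\sum_kh\varphi_{j,k}d^{j,k}$ on $[0,N]$. Sum over $j$, using $Z_J=0$ on $[0,N]$ and $Z(t)-Z_0(t)=(z^{0,t}-z^{0,t-1})/N$.
\end{proof}

The vector $\hat F_{j,k}$ will estimate $hF(d^{j,k})$, and our prediction of $F(Z(t))$ is
\[
\hat G(t)=\sum_{j,k}\varphi_{j,k}(t)\hat F_{j,k}.
\]
Only terms with $k\ell<t$ contribute, so $\hat G(t)$ is available before $z_t$ is chosen.

\paragraph{The estimates.}
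Fix $(j,k)$. Write $d^{j,k}=(y,m)$, and denote the error by $\zeta_{j,k}=(\zeta^x,\zeta^\mu)=hF(d^{j,k})-\hat F_{j,k}$.

To estimate $hB^\top m$ when $m\ne0$, put
\[
\rho=\sum_{q=0}^3\mu^{k-q},\qquad\chi^2=\sum_i\frac{m[i]^2}{\rho[i]},\qquad\Theta=\rho^\top\theta_{k\ell+1},\qquad\hat L=\hat L_{k\ell+1}.
\]
Draw row $i$ with probability $p_i=m[i]^2/(\rho[i]\chi^2)$, draw its step $\xi$, and let $X=h(m[i]/p_i)\hat L^{-1/2}\xi$. Then $\E X=h\hat L^{-1/2}B^\top m$, and $\E\|X\|_2^2\le h^2\chi^2\Theta$ by Lemma~\ref{lem:sparse}(b). We multiply $\qEst(X,h\chi\sqrt\Theta,\alpha\chi\sqrt{\tau/S})$ by $\hat L^{1/2}$. This gives
\begin{equation}\label{eq:errx}
\|\zeta^x\|_{\hat L_{k\ell+1}^{-1}}\le\alpha\chi\sqrt\tau\qquad\text{at cost}\qquad\tO\big(h\sqrt{S\Theta/\tau}\big).
\end{equation}

To estimate $hBy$, we choose positive vectors $c,\omega$ and a number $Y$ with $\|y\|^2_{L(\omega)}\le Y$.
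\begin{itemize}
\item If $k\ge5$, let $c$ be the entrywise harmonic mean of $\mu_u$ over block $k-4$. Put $\omega=w_{(k-4)\ell+1}$ and $Y=\|y\|^2_{\hat L_{(k-4)\ell+1}}$.
\item If $k\le4$, let $c$ be the weighted harmonic mean of $\mu_0,\dots,\mu_{k\ell}$, with the weight of $\mu_u$ proportional to $1/(u+1)$. Put $\omega=hc/(16J)$ and $Y=\sum_{t=1}^{k\ell}\|x_t\|^2_{\hat L_t}/t$.
\end{itemize}
In the first case, the required inequality is Lemma~\ref{lem:sparse}(a). For the second, note that $\sum_{t=1}^{2N}1/t\le J$. For $1\le t\le k\ell$, Cauchy--Schwarz gives
\[
\frac{JNw_t}{c}\ge\Big(\sum_{u=0}^{t-1}\mu_u\Big)\Big(\sum_{u=0}^{t-1}\frac1{(u+1)\mu_u}\Big)\ge t .
\]
Also, $y$ is a combination of at most $4\ell$ vectors $x_t$, with coefficients at most $2/\ell$ in absolute value. So $\|y\|^2_{L(c)}\le\frac{16}\ell\sum_{t=1}^{k\ell}\|x_t\|^2_{L(c)}\le16JY/h$, as required.

Put $Q=\sum_ic[i]^2/\omega[i]$. Draw row $i$ with probability $p_i=c[i]^2/(\omega[i]Q)$, draw its step, and let $X=h(c[i]/p_i)(\xi^\top y)e_i$. Then $(\E X)[i]=hc[i](By)[i]$ and $\E\|X\|_2^2\le h^2QY$. We divide $\qEst(X,h\sqrt{QY},\frac\alpha n\min\{\sqrt{\tau Y},\tau\})$ by $c$. This gives
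\begin{equation}\label{eq:errmu}
\max_i\,nc[i]\,|\zeta^\mu[i]|\le\alpha\min\{\sqrt{\tau Y},\tau\}\qquad\text{at cost}\qquad\tO\big(hn\sqrt{Q/\tau}\,(1+\sqrt{Y/\tau})\big).
\end{equation}

There are at most $4N$ calls to \qEst. We give each failure probability $\delta/(8N)$, and give Lemma~\ref{lem:sparse} failure probability $\delta/2$. The analysis below is deterministic on the event that none of them fails.

\paragraph{The update.}
Define
\[
\psi(\mu)=\KL(\mu\|\mu_0)+\IS(\mu\|\mu_0),\qquad R_t(x,\mu)=\|x\|^2_{\hat L_t}+\tau\psi(\mu).
\]
Let $\Lambda_t$ be the affine function tangent to $R_t$ at $z_t$, and let $\Lambda_0=0$. For $0\le u<t$, put
\[
W_{t,u}=\frac1{(t-u)^2}+\frac1{t(u+1)},\qquad\Omega_t=\frac Jt+\sum_{q=1}^\infty\frac1{q^2}.
\]
With $\hat g_t=\hat G(t)-\hat G(t-1)+F_0(z_t)/N$, the point $z_t$ is defined by
\begin{equation}\label{eq:step}
\Big\langle\hat g_t+\kappa\Omega_t\nabla R_t(z_t)-\kappa\sum_{u=0}^{t-1}W_{t,u}\nabla\Lambda_u,\ z-z_t\Big\rangle\ge0\qquad\text{for all points }z.
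\end{equation}
This is the saddle-point condition for $\mu^\top b(x)/N+\kappa\Omega_t(\|x\|_{\hat L_t}^2-\tau\psi(\mu))$ plus a known linear function. The saddle point exists because this function is strongly convex--concave and $\psi$ diverges at the boundary of the simplex. Finding it takes no queries.

\paragraph{Movement.}
Fix any point $z$, which may depend on the entire run. For $N<t\le2N$, set $z_t=z$ and $R_t=R_N$, and extend the block averages accordingly. Define
\[
E_{t,u}=R_t(z_t)-\Lambda_u(z_t),\qquad V=\sum_{u=0}^N\ \sum_{t=u+1}^{2N}W_{t,u}E_{t,u}.
\]
Then $E_{t,0}=R_t(z_t)\ge0$. Since $R_t\ge R_u$, for $u\ge1$ we have
\begin{equation}\label{eq:breg}
E_{t,u}\ge\|x_t-x_u\|^2_{\hat L_u}+\tau\KL(\mu_t\|\mu_u)+\tau\IS(\mu_t\|\mu_u).
\end{equation}
At a given level, take blocks $1\le k<k'$ with $k\ell\le N$ and $k'\ell\le2N$. Let $E(k,k')$ be the average of $E_{t,u}$ over $u$ in block $k$ and $t$ in block $k'$. Then
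\begin{equation}\label{eq:blocks}
E(k,k')\ge\|x^{k'}-x^k\|^2_{\hat L_{(k-1)\ell+1}}+\tau\big\|\sqrt{\mu^{k'}}-\sqrt{\mu^k}\big\|_2^2,\qquad
\sum_{k<k'\le k+6}E(k,k')\le49V .
\end{equation}
The first inequality is Jensen's. The second holds because $t-u<7\ell$ implies $\ell^{-2}\le49W_{t,u}$.

\begin{prop}[Damping]\label{prop:damp}
$\sum_{t=1}^N\langle\hat g_t,z_t-z\rangle\le\kappa\,(2J^2R_N(z)-V)$.
\end{prop}
\begin{proof}
By~\eqref{eq:step}, and then $\Omega_t\ge\sum_{u<t}W_{t,u}$ and $R_t\ge0$,
\begin{align*}
\kappa^{-1}\langle\hat g_t,z_t-z\rangle
&\le\Omega_t(\Lambda_t(z)-R_t(z_t))-\sum_{u<t}W_{t,u}(\Lambda_u(z)-\Lambda_u(z_t))\\
&\le\Omega_t\Lambda_t(z)-\sum_{u<t}W_{t,u}\Lambda_u(z)-\sum_{u<t}W_{t,u}E_{t,u}.
\end{align*}
Sum over $t\le N$. For $u\ge1$, the coefficient of $\Lambda_u(z)$ is $o_u=\Omega_u-\sum_{u<t\le N}W_{t,u}$, which satisfies
\[
\sum_{N<t\le2N}W_{t,u}\le o_u\le\frac2{N-u+1}+\frac Ju .
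\]
As $R_N(z)-\Lambda_u(z)=E_{t,u}\ge0$ for $t>N$, we get $o_u\Lambda_u(z)\le o_uR_N(z)-\sum_{N<t\le2N}W_{t,u}E_{t,u}$. The only terms of $V$ still missing have $u=0$ and $t>N$, and they total at most $2R_N(z)$. Finally, $2+\sum_uo_u\le2+2J+J^2\le2J^2$.
\end{proof}

\begin{prop}[Prediction error]\label{prop:error}
Let $e(t)=F(Z(t))-\hat G(t)$. Then
\[
\sum_{t=1}^N\langle e(t)-e(t-1),z_t-z\rangle\le\tfrac\kappa2(V+\tau).
\]
\end{prop}
\begin{proof}
The increments of $\varphi_{j,k}$ are $1/\ell$ on block $k+1$, $-1/\ell$ on block $k+2$, and zero elsewhere. Also $z_t-z=0$ for $t>N$. By Lemma~\ref{lem:hat} and summation by parts, the left side equals
\begin{equation}\label{eq:twosums}
\frac1N\sum_{t=1}^N\langle F(z^{0,t}-z^{0,t-1}),z_t-z_{t+1}\rangle+\sum_{j,k}\langle\zeta_{j,k},z^{j,k+1}-z^{j,k+2}\rangle .
\end{equation}
Write $|(x,\mu)|^2=\|x\|_\infty^2+\|\mu\|_1^2$. Each row of $B$ has $\ell_1$ norm at most $2$, so $\langle F(z'),z''\rangle\le|z'|^2+|z''|^2$. We have $|z_1|^2\le2$, and $|z_t-z_{t+1}|^2\le2E_{t+1,t}/\lambda$ by~\eqref{eq:breg}. Since $\sqrt N\ge1/\lambda$, the first part of~\eqref{eq:twosums} is at most $(2+4V/\lambda)/N\le4(V+\tau)/\sqrt N\le\alpha(V+\tau)$.

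Now fix a level. By~\eqref{eq:errx} and~\eqref{eq:blocks},
\[
\langle\zeta^x,x^{k+1}-x^{k+2}\rangle\le\alpha\big(\tau\chi^2+E(k+1,k+2)\big).
\]
The vector $d^{j,k}$ is a combination of the differences $z^k-z^{k-q}$ for $q=1,2,3$, and the squares of the coefficients sum to at most $2$. Using $(a-b)^2/(a+b)\le2(\sqrt a-\sqrt b)^2$, we obtain
\[
\chi^2\le4\sum_{q=1}^3\big\|\sqrt{\mu^k}-\sqrt{\mu^{k-q}}\big\|_2^2 .
\]
Thus $\chi^2\le24$ always, and $\tau\chi^2\le4\sum_{q=1}^3E(k-q,k)$ for $k\ge4$. By~\eqref{eq:blocks}, the $x$-parts at this level total $O(\alpha(V+\tau))$.

For the $\mu$-part, write $\mu^{k+1}-\mu^{k+2}=(\mu^{k+1}-c)-(\mu^{k+2}-c)$. For $k'\in\{k+1,k+2\}$, inequalities~\eqref{eq:errmu} and~\eqref{eq:is} give
\[
|\langle\zeta^\mu,\mu^{k'}-c\rangle|\le\alpha\big(Y+3\tau\IS(\mu^{k'}\|c)\big).
\]
Because $c$ is a harmonic mean, $\mu^{k'}/c$ is a weighted average of ratios $\mu_t/\mu_u$. By convexity of $\phi$, the quantity $\tau\IS(\mu^{k'}\|c)$ is at most the same weighted average of the $E_{t,u}$.
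\begin{itemize}
\item For $k\ge5$, this average is $E(k-4,k')$. Also $Y\le2\sum_{q=1}^3E(k-q,k)$ by~\eqref{eq:blocks}, since block $k-3$ starts at time $(k-4)\ell+1$.
\item For $k\le4$, we have $t\le6\ell$, so each weight is at most $1/(\ell(u+1))\le6W_{t,u}$. The average is therefore at most $6V$. Also $Y\le\sum_tE_{t,0}/t\le V$.
\end{itemize}
By~\eqref{eq:blocks}, the $\mu$-parts at this level total $O(\alpha V)$. Summing over the levels bounds~\eqref{eq:twosums} by $O(\alpha J(V+\tau))$, with an absolute constant. Since $\alpha J=\kappa/J$, the claim follows for large $J_0$.
\end{proof}

\begin{thm}[Correctness of \Game]\label{thm:gamecorrect}
With probability at least $1-\delta$, the output satisfies
\[
\max_if(\bar x)[i]\le\sum_i\bar\mu[i]\big(f(x)[i]+\|x\|_{D_i}^2\big)+\tau\qquad\text{for all }x\in\X.
\]
\end{thm}
\begin{proof}
For any point $z=(x,\mu)$, the fact that $f$ is affine gives
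\[
\mu^\top f(\bar x)-\bar\mu^\top f(x)=\frac1N\sum_{t=1}^N\langle F(z_t)+F_0(z_t),z_t-z\rangle=\sum_{t=1}^N\langle\hat g_t+e(t)-e(t-1),z_t-z\rangle .
\]
By Propositions~\ref{prop:damp} and~\ref{prop:error}, this is at most $2J^{-2}R_N(z)+\frac\kappa2(\tau-V)$.

Choose $\mu=(1-\frac\tau{12})e_i+\frac\tau{12}\mu_0$, where $i$ maximizes $f(\bar x)[i]$. Since $\|f(\bar x)\|_\infty\le3$, we have $\mu^\top f(\bar x)\ge f(\bar x)[i]-\tau/2$. Also $\psi(\mu)\le\ln(12n/\tau)\le J$. As $w_N\le\bar\mu+\mu_0/N$, Lemma~\ref{lem:sparse}(a) gives $R_N(z)\le60(\|x\|^2_{L(\bar\mu)}+2\tau)+J\tau$. For large $J_0$, we conclude that
\begin{equation}\label{eq:gap}
\max_if(\bar x)[i]+\tfrac\kappa2V\le\bar\mu^\top f(x)+\|x\|^2_{L(\bar\mu)}+\tau .
\end{equation}
The theorem follows because $V\ge0$.
\end{proof}

\begin{thm}[Complexity of \Game]\label{thm:gamecost}
Suppose that
\begin{equation}\label{eq:promise}
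\min_{x\in\X}\max_i\big(f(x)[i]+\|x\|^2_{D_i}\big)\le\min_{x\in\X}\max_if(x)[i]+\tau .
\end{equation}
Then, on the event that no subroutine fails, \Game\ makes $\tO(n/\sqrt\tau)$ queries.
\end{thm}
\begin{proof}
Apply~\eqref{eq:gap} with the minimizer on the left of~\eqref{eq:promise}. For the resulting point $z$, we get $V\le4\tau/\kappa=\tO(\tau)$. Lemma~\ref{lem:sparse} is within the budget, so it suffices to bound the cost of the estimates at one level.

By Lemma~\ref{lem:sparse}(b), $\sum_kh\Theta\le\frac4N\sum_{t=1}^{N-1}\theta_{t+1}^\top\mu_t=\tO(n)$. Since $\sum_kh\le1$, Cauchy--Schwarz bounds the total cost in~\eqref{eq:errx} by $\tO(\sqrt{Sn/\tau})$.

The proof of Proposition~\ref{prop:error} shows that $Y=O(V)=\tO(\tau)$. By Cauchy--Schwarz again, the total cost in~\eqref{eq:errmu} is $\tO(n/\sqrt\tau)$ provided that $\sum_khQ=\tO(1)$. For $k\le4$, we have $hQ=16J\|c\|_1\le16J$. For $k\ge5$, we have $hc\le h\mu^{k-4}=w_{(k-4)\ell+1}-w_{(k-5)\ell+1}$. Hence $\sum_{k\ge5}hc[i]/\omega[i]\le\ln(nN)$ for each $i$, and
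\[
\sum_{k\ge5}hQ\le\ln(nN)\sum_i\max_{1\le t\le N}\mu_t[i].
\]
We bound the last sum by Rademacher--Menshov chaining. Follow the dyadic blocks that contain $t$. Each entry of a block average lies between the corresponding entries for its two halves, so
\[
\sqrt{\mu_t[i]}\le\sqrt{\bar\mu[i]}+\sum_{j<J}\ \max_{2\le k\le N/2^j}\Big|\sqrt{\mu^{j,k}[i]}-\sqrt{\mu^{j,k-1}[i]}\Big| .
\]
Square, apply Cauchy--Schwarz, replace each maximum by a sum, and use~\eqref{eq:blocks}. This gives $\sum_i\max_t\mu_t[i]\le(J+1)(1+49JV/\tau)=\tO(1)$.
\end{proof}

\subsection{Analysis of \Mdp}\label{sec:mdp}

Algorithm~\ref{alg:mdp} handles the case $\eps\le4H$, to which the other cases will reduce. Its parameters satisfy $\beta\Gamma\le1/100$ and $\beta H\Gamma=\eps'$, so Lemmas~\ref{lem:compare} and~\ref{lem:barrier} apply.

\begin{algorithm}[ht]
\caption{$\Mdp(H,\eps)$, for $\spn(v^*)\le H\le\Gamma$ and $0<\eps\le\min\{4H,\Gamma\}$}\label{alg:mdp}
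\begin{algorithmic}[1]
\STATE Set $\eps'=\eps/400$, $\eta=\eps'/\Gamma$, $\beta=\eta/H$, $\tau=20\beta\eta$, $\X=[0,3\beta\Gamma]^S$, and $U=\mathcal S$.
\FOR{$k=1,2,\dots$ while $U\ne\emptyset$}
\STATE Let $\nu$ be the uniform distribution on $U$.
\STATE\label{l:upper} Run \Game\ with $f(x)=\beta g(x/\beta)+\nu^\top x/\Gamma$. Set $v^+=\bar x/\beta$ and $\pi(a|s)\propto\bar\mu[s,a]$.
\STATE\label{l:lower} Run \Game\ with $f(x)=-\beta g_\pi(-x/\beta)+\nu^\top x/\Gamma$. Set $v^-=-\bar x/\beta$.
\STATE\label{l:test} Compute $\tilde g\in\R^{SA}$ with $g(v^-)-\eta\le\tilde g\le g^+(v^-)+\eta$.
\STATE Set $\pi_k[s]=\arg\max_a\tilde g[s,a]$ and $u_k=v^-+\Gamma(\eta+\min_s\max_a\tilde g[s,a])$.
\STATE Remove from $U$ its $\lceil|U|/2\rceil$ states with the smallest values of $v^+-v^-$.
\ENDFOR
\STATE Let $\hat u=\max_ku_k$. Output $\hat v=\hat u-32\eps'$ and $\hat\pi$, where $\hat\pi[s]=\pi_k[s]$ for a $k$ with $u_k[s]=\hat u[s]$.
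\end{algorithmic}
\end{algorithm}

On Line~\ref{l:upper}, the rows are the state--action pairs with their lazy successors. On Line~\ref{l:lower}, they are the states, with the action drawn from $\pi$. In both games the known part of a row is $\pm\beta$ times its expected reward, plus $(\nu^\top x-x[s])/\Gamma$. This has absolute value at most $2$. The quadratic term $\|x\|_{D_i}^2$ is the corresponding entry of $\En(x)$ or $\En_\pi(x)$. Neither $f$ nor this term changes when a constant is added to $x$. We may therefore use $x=\pm\beta v$ in Theorem~\ref{thm:gamecorrect} and~\eqref{eq:promise} for any $v$ of span at most $3\Gamma$.

For Line~\ref{l:test}, apply Fact~\ref{fact:mean} at each pair to $\partial v^-+\frac\beta2(\partial v^-)^2$ with $M=(\beta\eta)^{-1/2}$, and add $r[s,a]-v^-[s]/\Gamma$. This estimates $g(v^-)+\frac\beta2\En(v^-)$ with error at most $1.02\sqrt{\beta\eta\,\En(v^-)}\le\eta+\frac\beta2\En(v^-)$, as required.

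\begin{thm}[Correctness and complexity of \Mdp]\label{thm:mdp}
With probability at least $1-\delta$, \Mdp\ makes $\tO(SA\Gamma\sqrt H/\eps)$ queries and its outputs satisfy $v^*-\eps\le\hat v\le v^{\hat\pi}$.
\end{thm}
\begin{proof}
There are at most $1+\log_2S$ phases. Divide the failure probability equally among the subroutine calls, assume that none fails, and consider phase $k$.

\emph{The upper game.} Let $u^+$ be the translate of $v^+$ with $\max g(u^+)=0$. Then $u^+\ge v^*$ and $\max f(\bar x)=\beta\nu^\top u^+/\Gamma$. Translating in the same way shows that $\max f(x)\ge\beta\nu^\top v^*/\Gamma$ for every $x$. For an optimal policy $\pi^*$, Lemma~\ref{lem:barrier} shows that $x=\beta(v^*+\Phi^{\pi^*})$ makes the left side of~\eqref{eq:promise} at most $\beta\nu^\top v^*/\Gamma+12\beta\eta$. So~\eqref{eq:promise} holds.

Now apply Theorem~\ref{thm:gamecorrect} with $x=\beta(v^\pi+\Phi^\pi)$. By the definition of $\pi$ and Lemma~\ref{lem:barrier}, $\bar\mu^\top g^+(v^\pi+\Phi^\pi)\le0$. Hence
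\[
\nu^\top v^*\le\nu^\top u^+\le\nu^\top(v^\pi+\Phi^\pi)+20\eps' .
\]
Together with $\Phi^\pi\le12\eps'+(v^*-v^\pi)/10$, this gives in turn
\begin{equation}\label{eq:upper}
\nu^\top(v^*-v^\pi)\le36\eps',\qquad\nu^\top\Phi^\pi\le16\eps',\qquad\nu^\top(u^+-v^\pi)\le36\eps' .
\end{equation}

\emph{The lower game.} Let $u^-$ be the translate of $v^-$ with $\min g_\pi(u^-)=0$. Then $u^-\le v^\pi$ and $\max f(\bar x)=-\beta\nu^\top u^-/\Gamma$. Likewise $\max f(x)\ge-\beta\nu^\top v^\pi/\Gamma$ for every $x$. At $x=-\beta(v^\pi-\Phi^\pi)$, Lemma~\ref{lem:barrier} and~\eqref{eq:upper} give
\[
f(x)[i]+\|x\|_{D_i}^2\le-\beta\nu^\top v^\pi/\Gamma+16\beta\eta\qquad\text{for every row } i.
\]
So~\eqref{eq:promise} holds, and Theorem~\ref{thm:gamecorrect} gives $\nu^\top(v^\pi-u^-)\le36\eps'$.

\emph{The result of a phase.} We have $u^-\le v^*\le u^+$ and $\nu^\top(u^+-u^-)\le72\eps'$. The vectors $u^+-u^-$ and $v^+-v^-$ differ by a constant. By Markov's inequality, each state removed from $U$ therefore has $u^-[s]\ge v^*[s]-144\eps'$. Line~\ref{l:test} and the definition of $u_k$ give
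\begin{equation}\label{eq:sub}
g^+_{\pi_k}(u_k)\ge-2\eta\qquad\text{and}\qquad\min_s\max_ag(u_k)[s,a]\le0 .
\end{equation}
The second inequality implies $\min g_\pi(u_k)\le0$. As $u_k$ is a translate of $u^-$, it follows that $u_k\ge u^-$.

\emph{Combining the phases.} Every state is eventually removed, so $\hat u\ge v^*-144\eps'$. Each $u_k$ has span at most $3\Gamma$, and hence so does $\hat u$. If $u_k[s]=\hat u[s]$, then $u_k-\hat u$ attains its maximum $0$ at $s$. Lemma~\ref{lem:compare} and~\eqref{eq:sub} thus give $g^+_{\hat\pi}(\hat u)\ge-2\eta$. Apply Lemma~\ref{lem:compare} again, to $\hat u$ and $v^{\hat\pi}+\Phi^{\hat\pi}$. The maximum of their difference is at most $2\eta\Gamma=2\eps'$, so
\[
v^*-144\eps'\le\hat u\le v^{\hat\pi}+14\eps'+\tfrac1{10}(v^*-v^{\hat\pi}).
\]
Hence $v^*-v^{\hat\pi}\le176\eps'$ and $\hat u\le v^{\hat\pi}+32\eps'$. This proves $v^*-176\eps'\le\hat v\le v^{\hat\pi}$.

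By Theorem~\ref{thm:gamecost} and the implementation of Line~\ref{l:test}, a phase costs $\tO(SA/\sqrt{\beta\eta})=\tO(SA\Gamma\sqrt H/\eps)$ queries.
\end{proof}

\begin{thm}[Main theorem]\label{thm:main}
There are quantum algorithms with the following guarantees, each holding with probability at least $1-\delta$.
\begin{enumerate}
\item Given a discounted MDP, $H\in[1,\Gamma]$ with $\spn(v^*)\le H$, and any $\eps\in(0,\Gamma]$, the first makes $\tO(SA\Gamma\sqrt H/\eps)$ queries. It outputs a deterministic stationary policy $\hat\pi$ and vectors $\hat v,\hat q$ with
\[
v^*-\eps\le\hat v\le v^{\hat\pi}\le v^*,\qquad q^*-\eps\le\hat q\le q^{\hat\pi}\le q^* .
\]
In particular, $\tO(SA\Gamma^{1.5}/\eps)$ queries suffice for every discounted MDP.
\item Given an MDP satisfying~\eqref{eq:avg}, $H\ge\max\{1,\spn(h^*)\}$, and any $\bar\eps\in(0,1]$, the second makes $\tO(SA\sqrt H/\bar\eps)$ queries. It outputs a deterministic stationary policy with gain at least $\rho^*-\bar\eps$ from every state.
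\end{enumerate}
\end{thm}
\begin{proof}
We first show how to shorten the horizon. Let $\bar\eps\in(0,1]$, and suppose that there are a scalar $\rho$ and a vector $h\in[0,H]^S$, both possibly unknown, with
\begin{equation}\label{eq:near}
\big|\max_a(r+Ph)[s,a]-h[s]-\rho\big|\le\bar\eps/4\qquad\text{for all }s.
\end{equation}
Let $\gamma'$ be the discount factor with horizon $\Gamma'=4H/\bar\eps$. Under $\gamma'$, we have $g(h+\rho\Gamma'+H)\le0$ and $\max_ag(h+\rho\Gamma'-2H)[s,a]\ge0$ for all $s$. So the optimal value for $\gamma'$ is within $2H$ of $\rho\Gamma'$, and has span at most $4H\le\Gamma'$. Run \Mdp\ with discount $\gamma'$, span bound $4H$, and accuracy $H$. This costs $\tO(SA\sqrt H/\bar\eps)$ queries. Let $\hat\pi$ be the output policy, and let $\Gamma'\hat\rho$ be the least entry of the output vector. Then $\hat\rho\ge\rho-3\bar\eps/4$ and $v^{\hat\pi}_{\gamma'}\ge\Gamma'\hat\rho$.

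Let $P_{\hat\pi}$ be the $S\times S$ transition matrix of $\hat\pi$. For any $\gamma\in[\gamma',1)$,
\[
v^{\hat\pi}_\gamma=\big(I+(\gamma-\gamma')P_{\hat\pi}(I-\gamma P_{\hat\pi})^{-1}\big)v^{\hat\pi}_{\gamma'}\ge\Gamma\hat\rho,
\]
because the matrix in parentheses is nonnegative with row sums $\Gamma/\Gamma'$. Taking $\rho=\rho^*$ and $h=h^*-\min h^*$, and letting $\gamma\to1$, proves part~2.

For part~1, Theorem~\ref{thm:mdp} gives $\hat v$ and $\hat\pi$ when $\eps\le4H$. Otherwise put $\bar\eps=\eps/\Gamma$, $h=\gamma(v^*-\min v^*)$, and $\rho=\max v^*/\Gamma$. Since $\max_a(r+Ph)[s,a]-h[s]=v^*[s]/\Gamma$, condition~\eqref{eq:near} holds. Also $\Gamma'\le\Gamma$. So the policy above and the constant vector $\hat v=\Gamma\hat\rho$ satisfy $v^*-\eps\le\hat v\le v^{\hat\pi}$, at the stated cost.

To obtain $\hat q$ as well, compute $\hat v$ and $\hat\pi$ with accuracy $\eps/2$. Then use Fact~\ref{fact:mean} to find $y$ with $\|y-P\hat v\|_\infty\le\eps/4$, one entry at a time, with $\tO(SA\Gamma/\eps)$ queries. The vector $\hat q=r+\gamma(y-\eps/4)$ lies between $q^*-\eps$ and $r+\gamma Pv^{\hat\pi}=q^{\hat\pi}$.
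\end{proof}

\section{Lower Bounds}

The next theorem adds the span to the policy lower bound of~\cite{WSK}. The instance is a recurrent variant of those in~\cite{AMK,WSK}, and the proof uses the adversary method of Ambainis~\cite{Amb}.

\begin{thm}[Quantum lower bound]\label{thm:lower}
Let $S,A\ge2$, $2\le H\le\Gamma$, and $0<\eps\le\Gamma/840$. Suppose a quantum algorithm outputs an $\eps$-optimal deterministic stationary policy with probability at least $2/3$ on every MDP with $\spn(v^*)\le H$. Then it makes $\Omega(S\sqrt A\,\Gamma\sqrt H/\eps)$ queries. For average reward, with $H\ge2$ and $\bar\eps\le1/840$, the bound is $\Omega(S\sqrt{AH}/\bar\eps)$.
\end{thm}
\begin{proof}
In the discounted case, write $\bar\eps=\eps/\Gamma$. Put $\Delta=420\bar\eps\le1/2$ and $m=S-1$. We define an MDP on $\{0,\dots,m\}$ for each string $x$ of $m$ actions. State $0$ has reward $0$, and moves to a uniformly random nonzero state with probability $1/H$. A state $s\ge1$ has reward $1$. It moves to $0$ with probability $1/H$ under action $x_s$, and with probability $(1+\Delta)/H$ under any other action. All remaining probability is on self-loops.

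Fix a policy, and let $c_s=1$ if it chooses $x_s$ at $s$, and $c_s=1+\Delta$ otherwise. With $\rho=v[0]/\Gamma$ and $b=H/(\Gamma-1)\le2$, its Bellman equations give
\[
v[s]-v[0]=\frac{1-\rho}{1-\gamma+\gamma c_s/H}\in[0,H],\qquad\frac\rho{1-\rho}=\frac1m\sum_{s=1}^m\frac1{b+c_s}\le1 .
\]
For average reward, the same formulas with $\gamma=1$ and $b=0$ give the bias differences and the gain $\rho$. So the span condition holds. If a fraction $\sigma$ of the choices are wrong, then $\rho/(1-\rho)$ drops by at least $\sigma\Delta/10.5$, and $\rho$ drops by at least $\sigma\Delta/42$. A successful output therefore has $\sigma\le1/10$. At a uniformly random $s\ge1$, the algorithm outputs $x_s$ with probability at least $0.6$.

Choose the oracle to be block diagonal in $(s,a)$. For $s\ge1$, let each block be a rotation in the plane of $|0\rangle$ and $|s\rangle$, and let the blocks for $s=0$ be independent of $x$. The two rotation angles differ by at most $\Delta/\sqrt H$, since $(1+\Delta)/H\le3/4$.

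Draw $x$ and $s\ge1$ uniformly, and obtain $y$ by replacing $x_s$ with a uniformly random different action. Defer all measurements, and let $\psi_x,\psi_y$ be the states of the algorithm on the two inputs. On average, the output at $s$ equals $x_s$ with probability at least $0.6$ under $x$, and at most $0.4$ under $y$. So at the end $\E\sqrt{1-|\langle\psi_x|\psi_y\rangle|^2}\ge0.2$, which implies $\E|\langle\psi_x|\psi_y\rangle|\le0.98$. At the start, this expectation is $1$.

Let $\Pi_{s,a}$ project onto the queries to $(s,a)$. One query changes $\langle\psi_x|\psi_y\rangle$ by at most
\[
\frac\Delta{\sqrt H}\sum_{a\in\{x_s,y_s\}}\|\Pi_{s,a}\psi_x\|\,\|\Pi_{s,a}\psi_y\| .
\]
We have $\E\|\Pi_{s,x_s}\psi_x\|^2\le1/m$ and $\E\|\Pi_{s,x_s}\psi_y\|^2\le1/(m(A-1))$, and the same with $x$ and $y$ exchanged. By Cauchy--Schwarz, the expected change is at most $2\Delta/(m\sqrt{H(A-1)})$. Hence at least $m\sqrt{H(A-1)}/(100\Delta)$ queries are needed.
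\end{proof}

\section{Conclusion}

The quadratic quantum speedup in the horizon and the accuracy holds at every accuracy, and it extends to the span of the optimal value. For a bounded number of actions, this determines the query complexity of finding a near-optimal policy up to logarithms, for both discounted and average reward. We leave three questions.
\begin{enumerate}
\item Can the factor $A$ be replaced by $\sqrt A$ over the whole range of $\eps$? This would complete the answer to the first open problem of~\cite{WSK}. Our algorithm keeps an explicit weight for every state--action pair, so it does not combine directly with quantum search.
\item Can the running time be brought close to the query bound? \Game\ solves $\Theta((n/\tau)^2)$ explicit saddle-point problems.
\item Can the dependence on the span be achieved without being given $H$?
\end{enumerate}

\end{document}
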